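# Limits to the Estimation of Expected Shortfall under Regular Variation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Extreme value methods are used to estimate the expected shortfall at levels where few losses have been observed. We determine when their assumptions allow them to do better than the average of the largest losses. The losses have a continuous distribution with a regularly varying tail and extreme value index in $(0,1/2)$, and the tail probability $p_n$ tends to zero. An estimator that is ratio consistent for every such process exists if and only if $np_n\to\infty$ for independent losses, and if and only if $np_n/\log n\to\infty$ for geometrically $\alpha$-mixing losses. The sample expected shortfall is consistent throughout this range, and no estimator is asymptotically more accurate at every process. Adding the usual second order condition, with parameter $\rho\le0$, changes none of this. Requiring $\rho<0$ extends the range to exactly $\log(1/p_n)=n^{o(1)}$. At the boundary of the nonparametric range, a new estimator is consistent outside an arbitrarily thin set of sample sizes, and this set cannot be removed. Each lower bound holds for a single process that does not change with $n$.

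**KEYWORDS:** expected shortfall, extrapolation, regular variation, threshold selection, weak dependence

## 1. INTRODUCTION

Let $\{Y_t\}$ be a stationary sequence of losses with distribution function $F$. The value at risk (VaR) and the expected shortfall (ES) at tail probability $p$ are
$$\nu_p=\inf\{y:F(y)\ge1-p\},\qquad \mu_p=p^{-1}\int_0^p\nu_u\,du .$$

Chen (2008) studied the sample ES for fixed $p$ under geometric mixing, and found that the kernel smoothing of Scaillet (2004) does not make it more accurate. He preferred it to extreme value methods because it needs no tail model and allows for dependence. Zwingmann and Holzmann (2016) weakened the regularity conditions for its limit theory, and Bartl and Eckstein (2024) obtained optimal deviation bounds for a robust version.

The comparison with extreme value methods matters most when $p$ is small. These methods fit a power law above a threshold and extrapolate (Weissman 1978). They are justified by regular variation of the tail, usually supplemented by a second order condition with a parameter $\rho\le0$. See de Haan and Ferreira (2006) and, for dependent data, Drees (2003). The limit theorems, however, require a threshold that is suitable for the unknown $F$. The selection rules of Drees and Kaufmann (1998) and Ferreira, de Haan and Peng (2003) assume $\rho<0$. This leaves a basic question: do the standard assumptions allow any procedure computed from the data to reach further into the tail than the sample ES, or to be more accurate?

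The closest earlier results are the minimax bounds of Hall and Welsh (1984), Drees (2001) and Novak (2014), and the bounds on adaptation of Carpentier and Kim (2015) and Boucheron and Thomas (2015). In such bounds the unfavourable distribution may change with $n$, so they do not answer the question. The tail index, for instance, cannot be estimated uniformly over regularly varying tails, yet Hill's estimator is consistent at each of them. Müller and Wang (2017) avoid the threshold problem by using a fixed number of order statistics, at the cost of an error that does not vanish.

This paper answers the question for independent and for geometrically mixing losses with extreme value index in $(0,1/2)$. Under regular variation, with or without the second order condition, the levels at which some estimator is always consistent are exactly those at which the sample ES is. Any estimator that gains in rate on all exact power tails is, for some process satisfying the second order condition, worse than the nonparametric rate by an unbounded factor. We also identify what extrapolation can achieve at the boundary of this range and under the assumption $\rho<0$.

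Section 2 introduces the estimators and Section 3 states the results. All proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

Let $\hat\nu_p$ be the VaR of the empirical distribution of $Y_1,\dots,Y_n$. The sample ES is
$$\hat\mu_p=\hat\nu_p+(np)^{-1}\sum_{t=1}^n(Y_t-\hat\nu_p)_+ .$$
Chen (2008) averages the $[np]+1$ largest losses. When these are positive, the two versions differ by a factor $1+O\{(np)^{-1}\}$, which is negligible below.

Our second estimator extrapolates over a distance that is chosen by backtesting at lower levels. Put
$$\ell(s)=\log\nu_{e^{-s}},\qquad \hat\ell(s)=\log\max(1,\hat\nu_{e^{-s}}),\qquad \Delta_L\ell(j)=\ell(j)-2\ell(j-L)+\ell(j-2L).$$
Thus $\Delta_L\ell(j)$ is the error made by extrapolating $\ell$ linearly to $j$ from $j-2L$ and $j-L$.

Let $p_n^*$ be the level defined in Section 3, and let $i=\lfloor\log(1/p_n^*)\rfloor$. Fix integers $I_1<I_2<\cdots$ with $I_m\ge4m$. For large $n$, define $m=m_n$ by $I_m\le i<I_{m+1}$. Let $\hat L$ be the largest $L\in\{1,\dots,m\}$ such that
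$$|\Delta_L\hat\ell(j)|\le1/L\quad\text{for all integers } j\in[I_m-m,\ i-m],\tag{1}$$
and put $\hat L=1$ if there is none. With $j_n=\min\{i,\lfloor\log(1/p)\rfloor\}$, set
$$\tilde\ell=\begin{cases}\hat\ell(j_n),&j_n\le i-\hat L,\\ 2\hat\ell(j_n-\hat L)-\hat\ell(j_n-2\hat L),&j_n>i-\hat L.\end{cases}$$
Finally let $\hat\gamma=\min\{1/2,\ \hat\ell(\lfloor i/2\rfloor+1)-\hat\ell(\lfloor i/2\rfloor)\}$ and
$$\check\mu_p=(1-\hat\gamma)^{-1}\exp\big[\tilde\ell+\hat\gamma\{\log(1/p)-j_n\}\big].\tag{2}$$

In the lower bounds, an *estimator* is any sequence of positive measurable functions $T_n(Y_1,\dots,Y_n)$. This covers kernel estimators and extreme value estimators with any threshold rule or bias correction.

## 3. MAIN RESULTS

Throughout, $\{Y_t\}$ is strictly stationary and $p=p_n\to0$ is a given sequence in $(0,1/e)$. We call $T_n$ *consistent* if $T_n/\mu_{p_n}\to1$ in probability. Let $\alpha(k)$ be the strong mixing coefficients of $\{Y_t\}$. We use the following conditions.

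**(i)** In *Model I* the losses are independent. In *Model G*, $\alpha(k)\le C\varrho^k$ for some $C<\infty$ and $\varrho<1$ that may depend on the process.

**(ii)** $F$ is continuous and, for some $\gamma\in(0,1/2)$, $\bar F=1-F$ satisfies $\bar F(yz)/\bar F(y)\to z^{-1/\gamma}$ as $y\to\infty$, for all $z>0$.

**(iii)** Condition (ii) holds, and there are $\rho\le0$ and a function $A(y)\to0$ of eventually constant sign such that, for all $z>0$,
$$\frac{\bar F(yz)/\bar F(y)-z^{-1/\gamma}}{A(y)}\to z^{-1/\gamma}\int_1^zw^{\rho/\gamma-1}dw .$$

**(iv)** Condition (ii) holds and $F(y)=\exp(-Cy^{-1/\gamma})$ for some $C>0$ and all large $y$.

Model G is the mixing assumption of Chen (2008). Condition (iii) is the standard second order condition. Condition (iv) says that the tail is exactly Fréchet, and it implies (iii) with $\rho=-1$.

Define
$$\kappa(u)=1,\quad p_n^*=\frac1n\quad\text{in Model I};\qquad \kappa(u)=\log\frac1u,\quad p_n^*=\frac{\log n}n\quad\text{in Model G}.$$
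The effective number of tail observations is $N_n=np_n/\kappa(p_n)$. The function $nu/\kappa(u)$ increases in $u$, and its value at $u=cp_n^*$ tends to $c$. Hence $N_n\to\infty$ if and only if $p_n/p_n^*\to\infty$. We write
$$v(\gamma)=\frac{2\gamma^2(1-\gamma)}{1-2\gamma},\qquad \overline{\rm av}\;a_n=\limsup_{K\to\infty}\frac1{\log K}\sum_{n\le K}\frac{a_n}n .$$
A lower bound on $\overline{\rm av}\,a_n$ implies the same bound on $\limsup a_n$.

Each theorem holds for both models, and "process" means a process of the model in question. The first theorem is the benchmark. For independent data it is essentially due to Csörgő and Mason (1986).

**Theorem 1.** *If (ii) holds and $N_n\to\infty$, then $\hat\mu_p/\mu_p-1=O_P(N_n^{-1/2})$. In Model I,*
$$\sqrt{N_n}\,(\hat\mu_p/\mu_p-1)\xrightarrow{d}N\{0,v(\gamma)\}.\tag{3}$$

**Theorem 2.** *Fix $\gamma\in(0,1/2)$ and $\rho\in(-1,0]$, and suppose $N_np_n^{2|\rho|}\to\infty$. For every estimator $T_n$ and every $c>0$ there is a process satisfying (iii) with these $\gamma$ and $\rho$, for which (3) holds and*
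$$\overline{\rm av}\;P\big\{\sqrt{N_n}\,|\log(T_n/\mu_p)|>c\big\}\ \ge\ 2\Phi\big\{-c/\sqrt{v(\gamma)}\big\}.$$

The right side is the limiting error probability of the sample ES. For $\rho=0$ the only restriction on the level is $N_n\to\infty$. So no estimator is asymptotically more accurate than the sample ES at every process satisfying (iii), even if $\gamma$ is known. In Model G the theorem also shows that the factor $\log(1/p)$ in the variance cannot be avoided.

One may still hope to gain when the tail is a power law and lose little otherwise. The next theorem rules this out for gains in rate, at every sequence of levels. Let $M_n=\max(1,N_n)$.

**Theorem 3.** *Suppose $\sqrt{M_n}\log(T_n/\mu_p)\to0$ in probability for every process satisfying (iv). Then there is a process satisfying (iii) with $\rho=0$ for which, along a subsequence,*
$$\sqrt{M_n}\,\log(T_n/\mu_p)\to-\infty\quad\text{in probability}.$$

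The failure is an underestimate of risk. The theorem applies in particular to an upper confidence limit. If such a limit approaches the ES faster than $M_n^{-1/2}$ on all exact Fréchet tails, then its coverage tends to zero along a subsequence for one fixed process satisfying (iii).

We can now give the range of levels at which the ES can be estimated.

**Theorem 4.**

*(a) The following are equivalent:*

- *$p_n/p_n^*\to\infty$;*
- *the sample ES is consistent for every process satisfying (ii);*
- *some estimator is consistent for every process satisfying (iii).*

*(b) Suppose $\liminf p_n/p_n^*>0$, and let $\omega(K)\to\infty$ arbitrarily slowly. The integers $I_m$ can be chosen so that, for every process satisfying (ii), the estimator (2) is consistent as $n\to\infty$ outside a nonrandom set $E$ with*
$$\sum_{n\in E,\ n\le K}n^{-1}\le\omega(K)\quad\text{for all large }K.$$
*The set $E$ depends on the process. If also $\limsup p_n/p_n^*<\infty$, no estimator achieves this with $\sum_{n\in E}n^{-1}<\infty$ for every process satisfying (iii).*

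*(c) Suppose $p_n/p_n^*\to0$. There are $K_n\to\infty$ such that, for every estimator, some process satisfying (iii) has*
$$\overline{\rm av}\;P\{|\log(T_n/\mu_p)|>K_n\}=1 .$$

Consider the classical target $p=1/n$. For independent losses it lies on the boundary. No threshold rule makes extrapolation consistent under (iii), but the estimator (2) is consistent at nearly all sample sizes under (ii) alone. For geometrically mixing losses the same target falls under part (c), and every estimator can be wrong by an unbounded factor. Dependence therefore changes what can be estimated, as well as the variance.

The last theorem shows how much depends on excluding $\rho=0$. Its sufficiency part is a standard consequence of extrapolation.

**Theorem 5.** *An estimator that is consistent for every process satisfying (iii) with some $\rho<0$ exists if and only if $\log\log(1/p_n)=o(\log n)$.*

These results are asymptotic, and the estimator (2) is not tuned for small samples. Our examples in Model G have clusters of tied losses whose length grows like $\log(1/p)$. They do not satisfy the bivariate smoothness condition of Chen (2008), and we do not claim that the logarithmic factor persists under further restrictions on clustering.

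## APPENDIX: PROOFS

The construction of one unfavourable distribution from a sequence of perturbations follows Devroye (1982) and Birgé (1986). Mossel and Ohannessian (2019) use a related construction for the missing mass. The passage from a random distribution to a fixed one by Fatou's lemma is as in Antos and Lugosi (1998). The two-point arguments are those of Ziv and Zakai (1969) and Brown and Low (1996). Failure at infinitely many times together with success on average has a precedent in the forecasting of ergodic processes (Bailey 1976; Ryabko 1988).

Below, $C$ denotes constants that do not depend on $n$. Under (ii), standard properties of regular variation give the following facts. First, $\ell(s+x)-\ell(s)\to\gamma x$ locally uniformly in $x$. Second, $\mu_u/\nu_u\to(1-\gamma)^{-1}$ as $u\to0$. Third, for $0<q<1/\gamma$,
$$u^{-1}E(Y_1/\nu_u-1)_+^q\to E(W-1)^q,\qquad\text{where } P(W>w)=w^{-1/\gamma},\ w\ge1.$$
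Note that $v(\gamma)=(1-\gamma)^2E(W-1)^2$.

**Lemma 1.** *Assume (ii). For small $u$, the sums $\sum_{t\le n}I(Y_t>\nu_u)$ and $\sum_{t\le n}(Y_t/\nu_u-1)_+$ have variance at most $Cnu\kappa(u)$. For $0<\eta\le1$,*
$$P\{\hat\nu_u\notin[\nu_{ue^\eta},\nu_{ue^{-\eta}}]\}\le C\kappa(u)/(nu\eta^2).\tag{A.1}$$

*Proof.* Fix $q\in(2,1/\gamma)$. Either summand $Z_t$ satisfies $EZ_t^2+EZ_t^q\le Cu$, which settles Model I. In Model G use Davydov's (1968) inequality $|{\rm Cov}(Z_0,Z_k)|\le C\alpha(k)^{1-2/q}\|Z_0\|_q^2$. With the Cauchy–Schwarz inequality it gives
$$|{\rm Cov}(Z_0,Z_k)|\le C\min\{u,\varrho^{k(1-2/q)}\},$$
and the sum over $k$ is at most $Cu\log(1/u)$.

On the event in (A.1), the number of losses above one of the two endpoints differs from its mean by at least $nu\eta/2$. Chebyshev's inequality completes the proof. $\square$

**Proof of Theorem 1.** The convex function $\Psi(y)=y+(np)^{-1}\sum(Y_t-y)_+$ has minimum $\hat\mu_p$ at $\hat\nu_p$. Hence
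$$0\le\Psi(\nu_p)-\hat\mu_p\le|\hat\nu_p-\nu_p|\,\Big|1-(np)^{-1}\sum I(Y_t>\nu_p)\Big|=o_P(\nu_pN_n^{-1/2})\tag{A.2}$$
by Lemma 1. Also $\Psi(\nu_p)$ has mean $\mu_p$ and variance $O(\nu_p^2/N_n)$. In Model I this variance is asymptotic to $\nu_p^2E(W-1)^2/(np)$. The Lyapunov ratio of order $q$ is $O\{(np)^{1-q/2}\}$, so (3) follows. $\square$

### A family of processes

Let $H:\mathbb R\to\mathbb R$ be Lipschitz with slopes in an interval $[b_1,b_2]$, where $b_1>2$. Put $g=e^{-H}$ and $G(x)=\int_x^\infty g$. Then
$$b_1\le g/G=-(\log G)'\le b_2.\tag{A.3}$$
Let $r(x)=1$ in Model I and $r(x)=\max(1,\theta x)$ in Model G. We take $\theta=1/\gamma$ in the proof of Theorem 2 and $\theta=1$ elsewhere.

Consider a Poisson process of points $(s,x)\in\mathbb R^2$ with intensity $g(x)r(x)^{-1}ds\,dx$. Call $x$ the *mark* of the point, and call the point *active* at time $t$ if $s\le t<s+r(x)$. Let $\log Y_t$ be the largest mark active at $t$. The marks active at $t$ form a Poisson process with intensity $g$. So $\{Y_t\}$ is stationary and
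$$F(e^x)=e^{-G(x)}.$$

If $r=1$, different times use disjoint regions of the plane, and the losses are independent. Otherwise, the expected number of points active both at a time $\le0$ and at a time $\ge k$ is $\int(r-k)_+\,g/r\le G(k/\theta)$. Deleting these points makes the future independent of the past. Hence $\alpha(k)\le2G(k/\theta)$, and the process belongs to Model G.

The sample $Y_1,\dots,Y_n$ is a function of the points with $1-r(x)<s\le n$. We call these the *relevant* points. Their marks have intensity $w_ng$, where
$$w_n(x)=1+(n-1)/r(x)$$
is nonincreasing and at most $n$. For fixed $c>0$,
$$w_n(x)\le Cn/\kappa(u)\quad\text{if } p_n^*\le u\le1/e \text{ and } x\ge c\log(1/u).\tag{A.4}$$

Suppose $H$ and $\tilde H$ agree on a left half-line. The likelihood ratio $\Lambda$ of the two laws of the relevant points then satisfies
$$\log\Lambda=\sum_{\rm marks}\log\frac{\tilde g}g-\int(\tilde g-g)w_n,\qquad E\Lambda^2=\exp\int\Big(\frac{\tilde g}g-1\Big)^2gw_n .\tag{A.5}$$
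A tilde always refers to $\tilde H$ in what follows.

**Lemma 2.** *Let $\beta>2$ and $-1<\rho\le0$. Let $a$ be positive and nonincreasing, with $a(x)\to0$ and $a(x+y)/a(x)\to e^{\rho\beta y}$ for each $y$. If $H'(x)=\beta+a(x)\{1+o(1)\}$ as $x\to\infty$, then (iii) holds with $\gamma=1/\beta$ and this $\rho$.*

*Proof.* Put $\psi(y)=\int_0^ye^{\rho\beta w}dw$. As $z\to\infty$,
$$g(z+y)/g(z)=e^{-\beta y}[1-a(z)\{\psi(y)+o(1)\}].$$
The ratio $G(x+y)/G(x)$ is the average of this expression over $z=x+w$, $w\ge0$, with density $g(x+w)/G(x)$. This density tends to $\beta e^{-\beta w}$ and is at most $b_2e^{-b_1w}$. Dominated convergence gives
$$G(x+y)/G(x)=e^{-\beta y}\big[1-a(x)\{\psi(y)/(1-\rho)+o(1)\}\big].$$
Since $x^{-1}\log a(x)\to\rho\beta>-\beta$, we have $G=o(a)$. As $\bar F(e^x)=G(x)\{1+O(G(x))\}$, condition (iii) holds with $A(e^x)=-a(x)/(1-\rho)$. $\square$

To *bend* $H$ at $x_0$ by $\eta$ is to replace it by $\tilde H(x)=H(x)-\eta(x-x_0)_+$.

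**Lemma 3.** *Let $H$ have slopes in $[3,5]$, and bend it at $x_0\le\log\nu_p$ by $\eta\in(0,1/2]$.*

*(a) $\log(\tilde\mu_p/\mu_p)\ge\eta(\log\nu_p-x_0)/5$.*

*(b) For every event $B$ determined by $Y_1,\dots,Y_n$, $\ \tilde P(B)^2\le P(B)\exp\{\eta^2w_n(x_0)g(x_0)\}$.*

*(c) Fix $n$ and $p$, and let $H^\circ$ have slopes in $[3,5]$ and agree with $H$ on $(-\infty,z]$. As $z\to\infty$, uniformly in $H^\circ$, the law of the sample under $H^\circ$ tends to that under $H$ in total variation, and $\mu_p^\circ\to\mu_p$.*

*Proof.* (a) Put $D=\log\nu_p-x_0$. For $x\ge\log\nu_p$, (A.3) gives
$$\tilde G(x+\eta D/5)\ge e^{\eta D}G(x+\eta D/5)\ge G(x).$$
So $\tilde\nu_u\ge e^{\eta D/5}\nu_u$ for all $u\le p$.

(b) Use (A.5), the Cauchy–Schwarz inequality and
$$\int_0^\infty(e^{\eta y}-1)^2e^{-3y}dy\le\eta^2\int_0^\infty y^2e^{-2y}dy\le\eta^2.$$

(c) The two samples can be coupled to agree unless a relevant mark exceeds $z$, which has probability at most $ng(z)$. Also
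$$|\mu_p^\circ-\mu_p|\le p^{-1}\int|G^\circ-G|\,e^xdx\le Cp^{-1}e^zg(z)\to0.\qquad\square$$

**Lemma 4.** *For any real numbers $y_n$ and any $K_n\to\infty$ there is a nondecreasing integer-valued function $f\ge1$ with $f(x)\to\infty$, $f(x+1)\le f(x)+1$, and $f(y_n)\le K_n$ for large $n$.*

*Proof.* Choose increasing $t_j$ with gaps larger than one, such that $t_j>y_n$ for the finitely many $n$ with $K_n<j+1$. Put $f(x)=1+\#\{j:t_j\le x\}$. $\square$

### Proof of Theorem 2

*Step 1: a random tail.* Put $\beta=1/\gamma$ and $y_n=\gamma\log(1/p_n)$. If $\rho<0$, let $a(x)=e^{\rho\beta x}$. If $\rho=0$, let $a=1/f$, with $f$ from Lemma 4 and $f(y_n)\le N_n^{1/4}$. In both cases $R_n=\sqrt{N_n}\,a(y_n)\to\infty$. Use Lemma 4 again to choose a function $J$ with $J\{\log(1/p_n)\}\le R_n^{1/4}$.

For each integer $k\ge0$, divide $[k,k+1)$ into $J(k)$ equal cells and put $d_k=a(k)/J(k)$. Attach to the cells independent variables $\xi$, uniform on $[0,1]$. Let $H(x)=\beta x$ for $x\le0$, and on each cell of $[k,k+1)$ let
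$$H'(x)=\beta+a(x)+d_k\,\xi_{\rm cell}.$$
The slopes lie in $[\beta,\beta+2]$. By Lemma 2, every realization satisfies (iii) with the given $\gamma$ and $\rho$.

*Step 2: a shift that nearly preserves the law of $\xi$.* Fix $B,t>0$ and put $\phi(y)=(e^{\min(y,B)}-1)_+$. Define $x_n$ by $g(x_n)=\beta p_n$. Then $x_n\to\infty$ and $x_n\le y_n$. Since $g/G\to\beta$, we also have $x_n-\log\nu_p\to0$.

Let $x_n'$ be the right endpoint of the cell containing $x_n$. Let $\phi_n$ interpolate $\phi(\cdot-x_n')$ linearly between cell endpoints, and put
$$\tilde H=H-tN_n^{-1/2}\phi_n .$$
This corresponds to a sequence $\tilde\xi$ that differs from $\xi$ only in cells to the right of $x_n'$. For large $n$ the slopes of $\tilde H$ stay above a constant larger than 2.

The cell containing $x_n$ is a stopping time for the sequence $\xi$. Given the variables up to that cell, the later ones are independent uniforms and their shifts are fixed. The shifts affect at most $B+3$ unit intervals $[k,k+1)$, all with $k\le y_n+B+3$. Each shift is at most $te^B/(d_k\sqrt{N_n})$. The total variation distance between the laws of $\xi$ and $\tilde\xi$ is therefore at most
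$$C\max_{k\le y_n+B+3}\frac{J(k)^2}{a(k)\sqrt{N_n}}\le CR_n^{-1/2}\to0.\tag{A.6}$$

*Step 3: the two-point problem.* Fix $\xi$. The cells shrink, so $\phi_n(x_n+\cdot)\to\phi$ uniformly. Since $r(x_n)\sim\kappa(p_n)$,
$$N_n^{-1}w_n(x_n+y)g(x_n+y)\to\beta e^{-\beta y}\qquad(y\ge0),$$
and the left side is at most $Ce^{-\beta y}$. By (A.5) and the central limit theorem for Poisson sums with vanishing jumps,
$$\log\Lambda\xrightarrow{d}N(-t^2\sigma^2/2,\ t^2\sigma^2),\qquad \sigma^2=\int_0^\infty\phi(y)^2\beta e^{-\beta y}dy.$$
Hence $E\min(1,\Lambda)\to2\Phi(-t\sigma/2)$.

Next, $\mu_p=\min_y\{y+p^{-1}\int_y^\infty\bar F\}$, and the minimum is attained at $\nu_p$ (Rockafellar and Uryasev 2002). Above $\tilde\nu_p$ we have $e^{-G}-e^{-\tilde G}\ge(1-p)(\tilde G-G)$. Also $\tilde g-g\ge tN_n^{-1/2}\phi_ng$. Therefore
$$\tilde\mu_p-\mu_p\ge\frac1p\int_{\tilde\nu_p}^\infty(F-\tilde F)\ge\frac{(1-p)t}{p\sqrt{N_n}}\int(e^x-\tilde\nu_p)_+\,\phi_n(x)g(x)\,dx .$$
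As $\tilde G/G\to1$ uniformly, $\tilde\nu_p\sim\nu_p\sim e^{x_n}$. It follows that
$$\liminf\sqrt{N_n}\log(\tilde\mu_p/\mu_p)\ge t\tau,\qquad \tau=(1-\gamma)\int_0^\infty(e^y-1)\phi(y)\beta e^{-\beta y}dy .$$

*Step 4: the lower bound.* Let $U_n(\xi)$ and $V_n(\xi)$ be the probabilities, under $\xi$, that $\sqrt{N_n}\log(T_n/\mu_p)$ is above $c$ and below $-c$. Take $t>2c/\tau$. For large $n$, $\sqrt{N_n}\log(T_n/\mu_p)\le c$ implies $\sqrt{N_n}\log(T_n/\tilde\mu_p)<-c$. Hence
$$U_n(\xi)+V_n(\tilde\xi)\ge E\min(1,\Lambda).$$
Average over $\xi$, and use Fatou's lemma and (A.6), to get
$$\liminf E_\xi(U_n+V_n)\ge2\Phi(-t\sigma/2).$$

The law of $\xi$ does not depend on $t$ or $B$. Let $t\downarrow2c/\tau$ and then $B\to\infty$, so that $\tau/\sigma\to\sqrt{v(\gamma)}$. The reverse Fatou lemma gives
$$E_\xi\,\overline{\rm av}\,(U_n+V_n)\ge2\Phi\{-c/\sqrt{v(\gamma)}\}.$$
Some realization of $\xi$ therefore satisfies the bound of the theorem.

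*Step 5: (3) in Model G.* Fix that realization and $q\in(2,\beta)$. Write $\nu=\nu_p$ and $\kappa=\kappa(p)$. Let $S_t$ be the sum of $(e^x/\nu-1)_+$ over the points active at $t$, and put $Z_t=S_t-(Y_t/\nu-1)_+$.

The number of active marks above $\log\nu$ is Poisson with mean asymptotic to $p$, and $Z_t=0$ unless this number is at least two. Hence $EZ_t^2+EZ_t^q\le Cp^2$. The sequence $Z_t$ obeys the same mixing bound as $Y_t$. The proof of Lemma 1 gives ${\rm Var}\sum_{t\le n}Z_t\le Cnp^2\kappa=o(np\kappa)$.

Now $\sum_{t\le n}S_t$ is the Poisson sum of $k(s,x)(e^x/\nu-1)_+$, where $k(s,x)$ counts the times in $\{1,\dots,n\}$ at which the point is active. With $r=r(x)$,
$$\int k^2ds=\sum_{t,t'\le n}(r-|t-t'|)_+,\qquad \int k^jds\le nr(r+1)^{j-1}\quad(j\ge1).$$
The first expression is asymptotic to $nr^2$ when $r\to\infty$ and $r/n\to0$. For $y\ge0$ we have $r(\log\nu+y)\le C\kappa(1+y)$ and $g(\log\nu+y)\le Cpe^{-\beta y}$. By dominated convergence, the Poisson sum has variance asymptotic to $np\kappa E(W-1)^2$. Its Lyapunov ratio is $O(N_n^{1-q/2})$, so it is asymptotically normal. Together with (A.2), this gives (3). $\square$

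### Proof of Theorem 3

We construct concave piecewise linear functions $H_j$ and numbers $z_j$ such that $H_j$ has slope $3+1/j$ on $[z_j,\infty)$ and $H_{j+1}=H_j$ on $(-\infty,z_j]$. Each $H_j$ gives a process satisfying (iv). Start with $H_1(x)=4x$ and $z_1=0$.

Given $H_j$, put
$$\epsilon=\frac1j-\frac1{j+1},\qquad D=\frac{5(j+2)}\epsilon,\qquad q_n=\max(p_n,p_n^*).$$
Bend $H_j$ at $x_n=\log\nu_{q_n}-D$ by $\eta_n=\epsilon M_n^{-1/2}$, and call the result $\tilde H$. Quantities without a tilde refer to $H_j$.

With $j$ fixed, $x_n\to\infty$ and $g(x_n)=O(q_n)$. By (A.4),
$$\eta_n^2w_n(x_n)g(x_n)\le\frac{Cnq_n}{\kappa(q_n)M_n}=O(1).$$
The hypothesis and Lemma 3(b) give $\tilde P\{\sqrt{M_n}\log(T_n/\mu_p)>1\}\to0$. Lemma 3(a) gives $\sqrt{M_n}\log(\tilde\mu_p/\mu_p)\ge j+2$. So we can fix $n=n_j>n_{j-1}$ with $x_n>z_j+1$ and
$$\tilde P\{\sqrt{M_n}\log(T_n/\tilde\mu_p)\le-j-1\}\ge1-1/(2j).$$

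Apply Lemma 3(c) to $\tilde H$. There is $z_{j+1}>x_n$ such that every function with slopes in $[3,5]$ that agrees with $\tilde H$ up to $z_{j+1}$ satisfies, with its own law and its own ES,
$$P\{\sqrt{M_n}\log(T_n/\mu_p)\le-j\}\ge1-1/j\qquad\text{at }n=n_j.\tag{A.7}$$
Obtain $H_{j+1}$ by bending $\tilde H$ at $z_{j+1}$ by $\epsilon-\eta_n$.

The limit $H=\lim H_j$ satisfies (A.7) for every $j$. Taking right derivatives, the function $a=H'-3$ is nonincreasing and lies in $[1/(j+1),1/j]$ on $[z_j,z_{j+1})$. Since $z_{j+1}-z_j>1$, we have $a(x+y)/a(x)\to1$. Lemma 2 gives (iii) with $\gamma=1/3$ and $\rho=0$. $\square$

### Proof of Theorem 4

*Part (a).* The first statement implies the second by Theorem 1. The second implies the third, with $T_n=\max(1,\hat\mu_p)$. If the first fails, $M_n$ is bounded along a subsequence, and along it a consistent estimator satisfies the hypothesis of Theorem 3. The proof of that theorem, with the $n_j$ taken from the subsequence, gives a process satisfying (iii) at which the estimator is inconsistent.

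*Part (b), the estimator.* Let $j_0=\min(j_n,\lfloor i/2\rfloor,I_m-3m)$, which tends to infinity, and put
$$e_n(d)=\max\{|\hat\ell(j)-\ell(j)|:\ j_0\le j\le i-d,\ j\text{ an integer}\}.$$
Fix $\eta\in(0,1]$. For large $n$, $|\ell(j\pm\eta)-\ell(j)|\le\eta$ for all $j\ge j_0$. Summing (A.1) over $j$ gives
$$\limsup_nP\{e_n(d)>\eta\}\le\limsup_n\frac{C\kappa(p_n^*)e^{i-d}}{n\eta^2}\le Ce^{-d}\eta^{-2}.$$
Since $e_n(d)$ is nonincreasing in $d$, it follows that $e_n(d_n)\to0$ in probability whenever $d_n\to\infty$ in probability, even if $d_n$ is random. In particular $e_n(m)\to0$ and $\hat\gamma\to\gamma$.

For each fixed $L$, $\Delta_L\ell(j)\to0$ as $j\to\infty$, so (1) holds with probability tending to one. Thus $\hat L\to\infty$ and $e_n(\hat L)\to0$ in probability. Each value of $m$ corresponds to finitely many $n$, so there are constants $\epsilon_m\to0$ with $P\{1/\hat L+4e_n(m)\le\epsilon_m\}\to1$. By (1), with probability tending to one,
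$$|\Delta_{\hat L}\ell(j)|\le\epsilon_m\quad\text{for } I_m-m\le j\le i-m.\tag{A.8}$$

For $L\le m$, let $\tau_{m,L}$ be the first integer $j\ge I_m-m$ with $|\Delta_L\ell(j)|>\epsilon_m$, or infinity if there is none. These numbers are not random. Let $E$ be the set of $n$ such that
$$\tau_{m,L}\le i<\tau_{m,L}+m\quad\text{for some }L\le m.$$

On the event (A.8) we have $\tau_{m,\hat L}>i-m$. If $n\notin E$, it follows that $\tau_{m,\hat L}>i$. In both cases of the definition of $\tilde\ell$ we then have
$$|\tilde\ell-\ell(j_n)|\le\epsilon_m+3e_n(\hat L).$$
The difference $\log(1/p_n)-j_n$ is bounded because $\liminf p_n/p_n^*>0$. Hence (2) is consistent outside $E$.

At most $m^2$ values of $i$ in $[I_m,I_{m+1})$ arise from $E$. The sum of $1/n$ over the $n$ with a given $i$ is bounded by an absolute constant $C_0$. So
$$\sum_{n\in E,\ n\le K}n^{-1}\le C_0m_K^3.$$
This is at most $\omega(K)$ for large $K$ if the $I_m$ grow fast enough.

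*Part (b), the converse.* Suppose that, for every process satisfying (iv), $T_n$ is consistent outside a set with $\sum n^{-1}<\infty$. Repeat the proof of Theorem 3 with $M_n$ replaced by 1 and $q_n=C_1p_n^*$, where $C_1$ is such that $p_k\le q_n$ for $n\le k\le3n$.

At stage $j$, let $E_j$ be the exceptional set of $H_j$, and let $B_j=[n,3n]\setminus E_j$. For large $n$, $\sum_{k\in B_j}k^{-1}\ge1$. Apply Lemma 3(b) with sample size $3n$, and Lemma 3(a) and (c) for each $k\in B_j$. This gives (A.7) at all $k\in B_j$ simultaneously.

Take the $B_j$ disjoint. The limiting process satisfies (iii), and $T_k/\mu_{p_k}\to0$ in probability along $\bigcup B_j$. The sum of $1/k$ over this set diverges, so infinitely many of its members lie outside any set with a convergent sum.

*Part (c).* Put $D_n=\log(p_n^*/p_n)\to\infty$ and, for large $n$, $K_n=D_n^{1/8}$. By Lemma 4, take $f$ with $f\{\log(1/p_n)\}\le K_n$, and put $a=1/f$. Let $H(x)=3x$ for $x\le0$ and
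$$H'(x)=3+a(x)+a(k)^2\xi_k\quad\text{on }[k,k+1),\ k\ge0,$$
where the $\xi_k$ are independent and uniform on $[0,1]$. The slopes lie in $[3,5]$, and every realization satisfies (iii) by Lemma 2.

Define $x_n$ and $x_n^\circ$ by $g(x_n)=p_n^*$ and $g(x_n^\circ)=p_n$. Put $k_n=\lceil x_n+D_n/20\rceil$ and $l_n=\lfloor D_n/20\rfloor$. For large $n$,
$$k_n+l_n<x_n+D_n/5\le x_n^\circ\le\log(1/p_n).$$

By (A.4), the expected number of relevant marks above $k_n$ is at most $Ce^{-3D_n/20}$, uniformly in $\xi$. So with probability tending to one, $T_n$ equals the value $T_n^\circ$ computed after deleting these points.

Condition on the remaining points and on all $\xi_k$ outside the block $k_n\le k<k_n+l_n$. This fixes $T_n^\circ$. Both $k_n$ and the law of the remaining points are determined by the variables before the block, so the variables in the block are still independent uniforms. The sum $S=\sum_{\rm block}a(k)^2\xi_k$ has terms bounded by one and variance at least $l_nK_n^{-4}/12\ge D_n^{1/2}/C$.

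Beyond the block, $H$ equals $S$ plus a fixed function with slopes at most 5. A change of $\delta$ in $S$ therefore moves $x_n^\circ$ by at least $|\delta|/5$. By (A.3), $\log\mu_p=x_n^\circ+O(1)$ uniformly in $\xi$. So the event $|\log(T_n^\circ/\mu_p)|\le K_n$ confines $S$ to a fixed interval of length $O(K_n)$. By the Berry–Esseen theorem its conditional probability is $O(D_n^{-1/8})$.

Thus $E_\xi P\{|\log(T_n/\mu_p)|>K_n\}\to1$. The reverse Fatou lemma yields the required realization of $\xi$. $\square$

### Proof of Theorem 5

*Sufficiency.* Under (iii) with $\rho<0$, the function $\log\{y^{1/\gamma}\bar F(y)\}$ is of extended regular variation with negative index. It therefore has a finite limit, which it approaches at a polynomial rate (de Haan and Ferreira 2006, Appendix B.2). Hence $\ell(s)=\gamma s+c_0+O(e^{-c_1s})$ for some $c_0$ and some $c_1>0$.

Put $\lambda=\log n+\log(1/p_n)=n^{o(1)}$ and $s=\log(n/\lambda^6)$. Apply (A.1) with $\eta=\lambda^{-2}$. With probability $1-O(1/\lambda)$, both $\hat\ell(s)$ and $\hat\ell(s+1)$ lie within $O(\lambda^{-2})$ of the limiting line. Linear extrapolation from these two values, over a distance at most $\lambda$, estimates $\log\nu_p$ with error $o_P(1)$. Its slope estimates $\gamma$. Since $\mu_p\sim\nu_p/(1-\gamma)$, this gives a consistent estimator.

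*Necessity.* Suppose $\log(1/p_n)\ge n^\delta$ along a subsequence, with $0<\delta<1$, and let $T_n$ be consistent whenever $\rho<0$. Start from $H_1(0)=0$ and $H_1'(x)=4+e^{-\delta x_+}$. By Lemma 2, finitely many bends of total size at most one leave a process with $\rho<0$.

Given $H_j$, bend it by $\eta_n=n^{-\delta/2}$ at the point $x_n$ where $g(x_n)=n^{\delta-1}$. Then $\eta_n^2w_n(x_n)g(x_n)\le1$ and $x_n\le(\log n)/3$. Along the subsequence, Lemma 3(a) gives $\log(\tilde\mu_p/\mu_p)\ge n^{\delta/2}/C$.

By Lemma 3(b) we can fix a large $n=n_j$, with $\eta_{n_j}\le2^{-j}$, at which $\log(T_n/\tilde\mu_p)\le-j-1$ with $\tilde P$-probability at least $1-1/(2j)$. Let $H_{j+1}=\tilde H$. Place the later bends at least one unit apart and so far out that, by Lemma 3(c), the limit $H$ satisfies
$$P\{\log(T_n/\mu_p)\le-j\}\ge1-1/j\qquad\text{at } n=n_j.$$

Since $\eta_{n_j}\le\exp(-3\delta x_{n_j}/2)$, the limit has
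$$H'(x)=\beta+e^{-\delta x}+O(e^{-3\delta x/2}),\qquad\beta=4-\sum_j\eta_{n_j}\ge3.$$
Lemma 2 gives (iii) with $\rho=-\delta/\beta<0$. This contradicts the consistency of $T_n$. $\square$
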